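# Strong Adaptivity Without Fluctuation: Pointwise Optimal Online Learning and Tracking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly adaptive algorithm has small regret on every time interval, but its individual actions can be poor long after the environment has stopped changing. We show that this is avoidable. We construct an algorithm for online convex optimization with movement cost that has $\tilde O(\sqrt{|I|})$ adversarial regret on every interval $I$, and whose *every action* attains the local minimax rate, up to logarithmic factors, for the best window of recent data. The algorithm is not told the window, the drift or the curvature of the loss, and its bounds are dimension-free. After $n$ stationary rounds its error is $\tilde O(n^{-1/2})$ for any convex loss and $\tilde O(1/n)$ under quadratic growth. For a sharp loss, polylogarithmically many rounds give error $\tilde O(1/T)$. As a consequence, we obtain a strongly adaptive tracking controller with polylogarithmic settling time.

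## 1 Introduction

A tracking controller for the linear system
$$x_{t+1}=A_tx_t+B_tu_t+w_t$$
can be judged in two ways. Classical control asks that it *settle*: once the target stops moving, the error should become small and stay small. Online learning asks that its cumulative loss be competitive however the target moves.

Zhang, Cutkosky and Paschalidis [1] achieved the second goal in a strong form, with regret $\tilde O(\sqrt{|I|})$ on every interval $I$. Toward the first goal, they bounded the *time average* of the error when the target is fixed. The averaging cannot be removed for their algorithm, which returns to the origin whenever $t$ is a power of two. Their experiments also show persistent fluctuation around a fixed target. They attribute it to the need to forget and re-explore, and reduce it by a heuristic [1, Appendix E].

Is fluctuation the price of strong adaptivity? We show that it is not, by meeting the following requirements together.

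1. The regret is $\tilde O(\sqrt{|I|})$ on every interval, for every loss sequence.
2. Every action that follows a quiet period is nearly optimal. The period has unknown length, may follow an arbitrary past, and may contain noise and drift.
3. The error decays at the optimal rate for the particular loss at hand.
4. Actions pass through a dynamical system, so movement is costly and the noise is correlated in time.

The usual remedies do not suffice. Averaging the iterates gives up the regret guarantee. Restarting after each detected change costs $\sqrt n$ per phase of length $n$, and an adversary can force many phases. Adding a good estimator as one more expert controls only the cumulative loss.

### 1.1 Our contribution

The construction has three layers.

1. We give a time-invariant, strongly adaptive algorithm that uses one gradient per round. It has an energy that essentially cannot more than double in a stationary environment. This gives error $\tilde O(n^{-1/2})$ at every round. (Section 2)
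2. We combine it with a statistical estimator through a gate that is safe against adversaries, yet switches completely to the estimator when needed. This gives our main result, Theorem 2: strong adaptivity and pointwise local minimax optimality hold simultaneously. (Section 3)
3. We transfer both guarantees to adversarial tracking control. (Section 4)

### 1.2 Background and notation

**Adaptive online learning.** Strong adaptivity was introduced in [2]. Movement costs were handled in [3], using the expert algorithm of [4], and in [1]. Recent work allows time-varying movement costs and dynamic comparators [5, 6]. Other algorithms adapt to unknown curvature [7, 8]. These results bound sums of losses, as do recent results on online control against steady states and general policies [9, 10].

**Last-iterate convergence.** For a fixed objective, the last iterate of stochastic gradient descent is analyzed in [11, 12]. The conversion of [13] gives last-iterate guarantees by playing running averages, which do not retain adversarial regret bounds.

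**Learning under drift.** Pointwise bounds for smooth strongly convex losses are known when the step size is tuned to the drift [14]. Adaptive window selection removes the tuning [15, 16], but relies on uniform convergence and has no adversarial guarantee. Local minimax rates for stationary convex problems were studied in [17]. To our knowledge, no strongly adaptive algorithm was previously known to have a pointwise guarantee for general convex losses, even at rate $n^{-1/2}$.

**Borrowed ideas.** The mirror map and linear penalty in Section 2 come from Jacobsen and Cutkosky [18]. Stacking fast corrections on slower predictions follows [1, 19]. We use the suffix-average recursion of Shamir and Zhang [11]. Our estimator builds on the shrinking balls of [20] and the parallel restarts of [21]. The gate caps a change-detection statistic of Shiryaev–Roberts type [22], and is close in purpose to [4]. The new ingredients are the near-monotone energy and the analysis of the gate.

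**Notation.** Norms are Euclidean or spectral, and $[a:b]=\{a,\dots,b\}$. We assume $T\ge4$ and write $\iota=\lceil\log_2T\rceil$. The symbol $O(\cdot)$ hides absolute constants, which we do not optimize, and $\tilde O(\cdot)$ also hides powers of $\iota$.

## 2 Strong adaptivity with a convergent last iterate

### 2.1 Problem setting

Let $\mathcal V\subset\mathbb R^d$ be convex and compact with diameter at most $1$, and fix $x_0\in\mathcal V$. In round $t$ the player predicts $x_t\in\mathcal V$ and then observes a convex $1$-Lipschitz loss $f_t$. Subgradients are taken with norm at most $1$, and we normalize $f_t(x_0)=0$. Given an integer $H\in[1:T]$, the regret with movement cost on $I=[a:b]$ is
$$\mathrm{Reg}_I=\sum_{t=a}^bf_t(x_t)+H\sum_{t=a}^{b-1}\|x_{t+1}-x_t\|-\min_{u\in\mathcal V}\sum_{t=a}^bf_t(u).$$

The losses may be any random process adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_t$ trivial for $t\le0$. Define
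$$F_t=\mathbb E[f_t\mid\mathcal F_{t-H}].$$
Thus $H$ is both the movement weight and the permitted correlation time of the noise. The usual memoryless setting is covered by $H=1$.

**Definition 1 (Drift).** A *window* is an interval $J=[a:t]\subset[1:T]$, and $n=|J|$ is its length. An *objective* is a convex $1$-Lipschitz function $F$ on $\mathcal V$. Its drift on $J$ is
$$\Delta_J(F)=\max_{s\in J}\ \max_{x,y\in\mathcal V}\Big\{(F_s-F)(x)-(F_s-F)(y)-\frac{\|x-y\|}{\sqrt n}\Big\}\ge0 .$$
We write $\mathrm{gap}(x)=F(x)-\min_{\mathcal V}F$.

For example, the drift is zero if the losses on $J$ are i.i.d. with mean $F$ and independent of the past. We assume nothing about the drift. Our bounds hold for all $J$ and $F$ at once, so both can be chosen in hindsight. Our algorithms are deterministic, so the bounds also hold for every individual loss sequence, with $F_s=f_s$.

### 2.2 The algorithm

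The prediction is the end of a chain of vectors $y=(y^0,\dots,y^\iota)$ attached to $x_0$. Every joint of the chain must be feasible:
$$\mathcal Y=\Big\{y:\ x_0+\sum_{j\ge k}y^j\in\mathcal V\text{ for all }k\Big\},\qquad o(y)=x_0+\sum_{k=0}^{\iota}y^k .$$
Set $K=720^2H\iota^3$, and give link $k$ the rate $\eta_k=2^{-k}/K$. Let $B_\phi$ be the Bregman divergence of $\phi(z)=\int_0^{\|z\|}\ln(1+Tr)\,dr$. Define
$$P(y)=K\sum_k\eta_k\Big(\|y^k\|+\frac1T\Big),\qquad \mathcal B(v,y)=\sum_k\frac{B_\phi(v^k,y^k)}{\eta_k}.$$

> **Algorithm 1 (The chain).** Start from $y_1=0$. In round $t$:
> 1. Predict $o_t=o(y_t)$, and set $P_t=P(y_t)$.
> 2. Take $g_t\in\partial f_t(o_t)$ and $\pi_t\in\partial P(y_t)$.
> 3. Set $y_{t+1}=\arg\min_{y\in\mathcal Y}\{\langle g_t,o(y)\rangle+\langle\pi_t,y\rangle+\mathcal B(y,y_t)\}$.

A link moves at a speed proportional to its rate and its length. A fast link can therefore grow quickly when needed, but causes little fluctuation while it is short. The penalty $P$ gradually passes its length to slower links. Nothing is ever reset.

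**Theorem 1.** *Algorithm 1 satisfies $\mathrm{Reg}_I=O(\iota^2\sqrt{H|I|})$ for every loss sequence and interval. With probability at least $1-1/T$, the following hold for all windows $J=[a:t]$ and objectives $F$.*

1. *The energy $E_s=\mathrm{gap}(o_s)+P_s$ satisfies*
$$E_j\le2E_i+240\,\iota\,\big(\Delta_J(F)+1/T\big)\qquad\text{for all }i\le j\text{ in }J.$$
2. $\mathrm{gap}(o_t)\le E_t=O\big(\iota^2\sqrt{H/n}+\iota\,\Delta_J(F)\big).$

Part 1 comes from a small-gain argument. The energy can rise by only a polylogarithmic multiple of the effective step size, and that step size is at most a $1/K$ fraction of the energy.

## 3 Pointwise instance optimality

### 3.1 The benchmark

The rate $n^{-1/2}$ is slow for the losses common in tracking. We measure the difficulty of an individual objective by the modulus
$$\omega_F(\lambda)=\max_{x,y\in\mathcal V}\big\{\lambda\|x-y\|-\mathrm{gap}(x)-\mathrm{gap}(y)\big\}. \tag{1}$$
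It is convex and nondecreasing in $\lambda\ge0$, and $\omega_F(0)=0$. Theorem 3 shows that it lower bounds the local minimax error.

### 3.2 Subroutine: a pipeline of estimators

We first build an accurate sequence $q_t$, without regard to regret. A *stage* converts one sequence of points into another.

> **Algorithm 2 (Stage with parameters $m,r$).** Divide time into blocks of length $2m$. In each block:
> 1. Let $c$ be the input at the first round of the block.
> 2. For $m$ rounds, run projected gradient descent from $c$ on $\{x\in\mathcal V:\|x-c\|\le r\}$, with step size $r/\sqrt{Hm}$. Let $c'$ be the average iterate.
> 3. Average $f_s(c)-f_s(c')$ over the other $m$ rounds. The block's *result* $c^+$ is $c'$ if this average is at least $40\sqrt{H\iota/m}\,\|c-c'\|$, and is $c$ otherwise.
>
> In the $i$-th round of block $b+1$, output $(1-\frac i{2m})c^+_{b-1}+\frac i{2m}c^+_b$, where $c^+_{-1}=c^+_0=x_0$.

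Connect stages in series. The parameter $m$ runs downward through the powers of two in $[H,2^\iota]$. For each $m$, the radius $r$ runs through $1,\frac12,\dots,2^{-\iota}$. The first input is constantly $x_0$, and $q_t$ is the final output. There are at most $Q:=(\iota+1)^2$ stages.

### 3.3 Meta-algorithm

Run Algorithm 1 and the pipeline side by side, each using subgradients at its own points. Set $D_0=0$, $D_t=q_t-o_t$, and
$$d_t=f_t(o_t)-f_t(q_t)+\tfrac12P_t-2H\|D_t-D_{t-1}\|,$$
$$\sigma_t=\|D_t\|+\tfrac12P_t+2H\|D_t-D_{t-1}\|.$$
Here $d_t$ is the advantage of the estimator. The bound $\sigma_t\ge|d_t|$ is known before $f_t$ is revealed.

> **Algorithm 3 (The gate).** A *test* is a pair $(i,\eta)$, with birth time $i$ and $\eta\in\{2^k:|k|\le\iota\}$. It is *alive* in round $t\ge i$ if
> - $36H\eta^2\sigma_s^2\le1$ for all $s\in[i:t]$, and
> - $\sum_{s\in I}d_s\ge-20\sqrt{H\iota|I|}$ for all intervals $I\subset[i:t-1]$.
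>
> Predict $x_t=(1-z_t)o_t+z_tq_t$, where
> $$z_t=\min\Big\{1,\sum_{\text{alive}}p_t(i,\eta)\Big\},\qquad p_t(i,\eta)=T^{-5}\exp\sum_{s=i}^{t-1}\big(\eta d_s-36H\eta^2\sigma_s^2\big).$$

A gate can act only on past evidence, so it would fail if $o_t$ could look good and then suddenly become bad. Part 1 of Theorem 1 excludes this. If the energy is high now, it was high throughout the window, and the gate has had time to notice.

**Theorem 2 (Main result).** *There is an absolute constant $C$ for which Algorithm 3 has the following guarantees.*

1. *For every loss sequence and interval, $\mathrm{Reg}_I\le C(\iota^2\sqrt{H|I|}+H)$.*
2. *With probability at least $1-1/T$, for all windows $J=[a:t]$ and objectives $F$,*
$$F(x_t)-\min_{\mathcal V}F\ \le\ \omega_F\big(C\iota^4\sqrt{H/n}\big)+C\iota^4\big(\Delta_J(F)+1/T\big).$$

We highlight three consequences.

1. **Adaptation to the loss.** With zero drift we get the following errors, up to an additive $\tilde O(1/T)$.

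   | Growth around a minimizer $x^*$ | $\omega_F(\lambda)$ | Error of $x_t$ |
   |---|---|---|
   | none | $\le\lambda$ | $\tilde O(\sqrt{H/n})$ |
   | $\mathrm{gap}(x)\ge\frac\mu2\lVert x-x^*\rVert^2$ | $\le\lambda^2/\mu$ | $\tilde O(H/(\mu n))$ |
   | $\mathrm{gap}(x)\ge\mu\lVert x-x^*\rVert$ | $0$ for $\lambda\le\mu$ | $\tilde O(1/T)$ after $\tilde O(H/\mu^2)$ rounds |

2. **Adaptation to drift.** Take $H=1$ and $F=F_t$. If $\|F_{s+1}-F_s\|_\infty\le v$ over the last $v^{-2/3}$ rounds, the error is $\tilde O(v^{1/3})$. If these differences are $v$-Lipschitz and $F$ has quadratic growth, it is $\tilde O(v^{2/3}/\mu+1/T)$. Neither $v$ nor $\mu$ is an input.

3. **Computation.** Each round uses $O(\iota^2)$ evaluations of $f_t$ and its subgradient, one convex program for Algorithm 1, and $O(T\iota)$ scalar operations for the gate.

### 3.4 Lower bounds

**Theorem 3.**

1. *Let $F$ be convex and $\frac12$-Lipschitz, $H\le n\le T$, and $\lambda=\frac18\sqrt{H/n}$. There are two stationary environments whose objectives $F^\pm$ differ from $F$ by linear functions of slope $\lambda$, with the following property. Every algorithm has, in one of them, error at least $\omega_F(\lambda)/2$ in round $n$ with probability at least $1/4$.*
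2. *Let $\mathcal V=[0,1]$ and $f_t(x)=|x-b_t|$ with $b_t\in\{0,1\}$. An algorithm that always predicts at least $1/2$ after $n$ consecutive ones has worst-case regret at least $(T-n)4^{-n-1}$.*

In the environments of Part 1, Theorem 2 gives error $\omega_F(\tilde O(\lambda))+\tilde O(1/T)$. It is therefore optimal for every such $F$, up to logarithms in the argument of $\omega_F$ and the additive $\tilde O(1/T)$. This comparison includes algorithms that know $F$ and ignore regret. Part 2 shows that $\tilde O(\sqrt T)$ regret forces a settling time of $\Omega(\log T)$, even without noise.

## 4 Adversarial tracking control

### 4.1 Problem setting

We follow [1]. The known system satisfies $\|A_t\|\le1-\gamma$, $\|B_t\|\le\kappa$ with $\kappa\ge1$, $\|w_t\|\le W$, and $x_1=0$. In this section $x_t$ denotes the state. Inputs lie in a centered ball $\mathcal U$. After $u_t$ is chosen, the convex tracking loss $l^*_t(x,u)$ is revealed. We assume it is $L^*$-Lipschitz in each argument.

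By rescaling, let $\mathcal U$ have diameter $1$ and let $L^*=\gamma/(2\kappa)$. Set
$$H=1+\lceil\gamma^{-1}\ln(T(1+2W))\rceil,$$
and assume $H\le T$.

### 4.2 The controller

Let $x_t(u)$ be the state produced by the constant input $u$ under the observed disturbances. This is a known affine function of $u$.

> **Algorithm 4.** Run Algorithm 3 on $\mathcal U$ with losses $f_t(u)=l^*_t(x_t(u),u)$, and apply its prediction as $u_t$.

**Theorem 4.**

1. *On every interval $I$, Algorithm 4 has regret $O(\iota^2\sqrt{H|I|}+H)$ against every $\mathcal U$-valued input sequence that is constant on $I$.*
2. *With probability at least $1-1/T$, the following holds for every window $J=[a:t]$ with $n\ge2H$ and every objective $F$ with minimizer $u^*$. Put $\lambda=2C\iota^4\sqrt{H/n}$ and $\mathcal E=\omega_F(\lambda)+C\iota^4(\Delta_J(F)+1/T)$. Then*
$$F(u_t)-F(u^*)\le\mathcal E,\qquad\|x_t-x_t(u^*)\|\le\frac\kappa\gamma\Big(\frac{2\mathcal E}\lambda+\frac1T\Big).$$

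For instance, suppose that on $[a-H:t]$ the plant is time-invariant and the pairs $(w_s,l^*_s)$ are i.i.d. and independent of the past. Then the expected steady-state cost $F$ has drift at most $1/T$. The next example needs no randomness.

**Example 1.** On an interval $I=[a:b]$, assume the following.

1. The gain $(\mathrm{Id}-A_s)^{-1}B_s=B_I$ is constant, and $\|B_Iu\|\ge\mu\|u\|$ for all $u$, with $\mu>0$.
2. The loss is $l^*_s(x,u)=L^*\|x-x^*_s\|$, with $x^*_s\in B_I\mathcal U$.
3. The target moves by at most $v$ per round, and $\|w_s\|\le W_I$.

**Corollary 5.** *In Example 1, for every $t\in I$ after the first $\tilde O(1)$ rounds of $I$,*
$$\|x_t-x^*_t\|=\tilde O(W_I+v+1/T).$$
*Here $\tilde O$ also hides polynomial factors in $\kappa$, $H$ and $1/\mu$.*

For a fixed target and no disturbance, [1] bounds the average error over $n$ rounds by $\tilde O(n^{-1/2})$. Corollary 5 gives $\tilde O(1/T)$ at every round after a polylogarithmic transient. It does require an injective $B_I$, and its coefficient on the disturbance is larger.

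## 5 Conclusion

Strong adaptivity is compatible with pointwise convergence at the instance-optimal rate, so one controller can meet both the classical and the adversarial notion of tracking. Theorem 1 needs only one gradient, taken at the point played. We do not know whether the faster rates of Theorem 2 are attainable with that feedback.

# Appendix

**Organization.** Appendix A contains the only probabilistic step of the upper bounds. Appendices B, C and D prove the results of Sections 2, 3 and 4.

Throughout, $c_0=20$ and $\nu=\sqrt{H\iota}$, so that $\sqrt K=36c_0\nu\iota$. Given $J$ and $F$, we write $\bar\Delta=\Delta_J(F)+1/T$ and fix a minimizer $x^*$ of $F$.

## A Concentration

**Lemma A.1.** *For $s\in[i:j]$, let $\alpha_s,\alpha'_s\in\mathcal V$ be $\mathcal F_{s-1}$-measurable. Let $m=j-i+1$ and $\rho=\max_s\|\alpha_s-\alpha'_s\|$. Let $M$ be the total movement of the two sequences within $[i:j]$. With probability at least $1-T^{-6}$, for all windows $J\supset[i:j]$ and objectives $F$,*
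$$\Big|\sum_{s=i}^j\big[(f_s-F)(\alpha_s)-(f_s-F)(\alpha'_s)\big]\Big|\le c_0\big(\nu\rho\sqrt m+HM+m\bar\Delta\big). \tag{2}$$

*Proof.* Replacing $F$ by $F_s$ costs at most $m\Delta_J(F)+\rho\sqrt m$. The function $f_s-F_s$ is $2$-Lipschitz, so the first $\min\{H,m\}$ terms contribute at most $2\rho\sqrt{Hm}$.

In the remaining terms, replace $\alpha_s,\alpha'_s$ by $\alpha_{s-H+1},\alpha'_{s-H+1}$, at total cost at most $2HM$. Each resulting term $Z_s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-H}$.

Fix $r\in\{2^{-k}:0\le k\le2\iota\}$. Within each residue class modulo $H$, the variables
$$Z_s\mathbf 1\{\|\alpha_{s-H+1}-\alpha'_{s-H+1}\|\le r\}$$
form at most $m/H$ martingale differences, each bounded by $2r$. By Azuma's inequality, their sum exceeds $2r\sqrt{18(m/H)\ln T}$ in absolute value with probability at most $2T^{-9}$.

Take a union bound over the classes and the radii. With probability at least $1-T^{-6}$, the sum over all classes is at most $8r\nu\sqrt m$ in absolute value for every $r$. The smallest $r\ge\rho$ satisfies $r\le2\rho+T^{-2}$. Since $\nu\le T$, adding the contributions gives (2). ∎

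We apply the lemma to the following pairs.

- On each interval $[i:j]$: the pairs $(o_s,o_i)$, $(o_s,q_s)$ and $(o_s,\arg\min F_i)$.
- In the first half of each stage block, starting at round $i$: the descent iterates and a minimizer of $F_i$ over the descent domain.
- In the second half of each stage block: the pair $(c,c')$.

We select minimizers of least norm, so they are measurable. There are at most $3T^2+2QT\le T^5$ applications. All of them hold with probability at least $1-1/T$, and the pointwise bounds below are proved on this event.

## B Details on the chain

On $\mathcal Y$, every link has norm at most $1$. Hence $P_t\in[1/T,4]$ and $E_t\in[1/T,5]$.

**Lemma B.1.** *For all $t$ and $v\in\mathcal Y$,*
$$f_t(o_t)-f_t(o(v))+P_t-P(v)\le\mathcal B(v,y_t)-\mathcal B(v,y_{t+1})+9P_t/K, \tag{3}$$
$$\|o_{t+1}-o_t\|\le9P_t/K\le18P_{t+1}/K. \tag{4}$$

*Proof.* At a point of norm $r$, the Hessian of $\phi$ has eigenvalues $1/(r+1/T)$ and $\ln(1+Tr)/r\ge1/(r+1/T)$. Therefore
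$$B_\phi(z,z')\ge\frac{\|z-z'\|^2}{2(\max\{\|z\|,\|z'\|\}+1/T)}. \tag{5}$$

Let $\delta_k=\|y^k_{t+1}-y^k_t\|$ and $w_k=\|y^k_t\|+1/T$. We claim that
$$3\delta_k-\frac{\delta_k^2}{2\eta_k(w_k+\delta_k)}\le9\eta_kw_k .$$
If $\delta_k\le w_k$, the left side is at most $3\delta_k-\delta_k^2/(4\eta_kw_k)\le9\eta_kw_k$. Otherwise it is at most $\delta_k(3-1/(4\eta_k))\le0$. Summing over $k$ and using (5) gives
$$3\sum_k\delta_k-\mathcal B(y_{t+1},y_t)\le9P_t/K. \tag{6}$$

The update uses a subgradient $G$ of $f_t(o(\cdot))+P$ at $y_t$, whose blocks have norm at most $1+K\eta_k\le2$. The optimality condition for $y_{t+1}$ gives
$$\langle G,y_t-v\rangle\le\mathcal B(v,y_t)-\mathcal B(v,y_{t+1})+2\sum_k\delta_k-\mathcal B(y_{t+1},y_t).$$
Together with convexity and (6), this proves (3).

Taking $v=y_t$ shows that $\mathcal B(y_{t+1},y_t)\le2\sum_k\delta_k$. Then (6) gives $\sum_k\delta_k\le9P_t/K$. This sum bounds both $\|o_{t+1}-o_t\|$ and $|P_{t+1}-P_t|$, which proves (4). ∎

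**Proof of Theorem 1.**

**Step 1: Regret.** We show that for all $I=[a:b]$ and $u\in\mathcal V$,
$$\sum_{t\in I}\big[f_t(o_t)-f_t(u)+\tfrac34P_t\big]=O\big(\sqrt{K\iota|I|}\big)=O\big(\iota^2\sqrt{H|I|}\big). \tag{7}$$
By (4), this implies the regret bound with movement cost.

Each summand is at most $4$, so we may assume $|I|>K\iota$. Choose $k$ with $\eta_k$ within a factor of two of $\sqrt{\iota/(K|I|)}$. Define
$$v^j=0\ \ (j<k),\qquad v^j=y_a^j\ \ (j>k),\qquad v^k=u-x_0-\sum_{j>k}y_a^j.$$
Then $v\in\mathcal Y$, $o(v)=u$, and $P(v)\le2K\eta_k+2/T$.

On the unit ball $\|\nabla\phi\|\le\ln(1+T)$, so $B_\phi\le4\ln(1+T)$. Only links $j\le k$ differ between $v$ and $y_a$, so $\mathcal B(v,y_a)=O(\iota/\eta_k)$. Summing (3) proves (7).

**Step 2: Average energy after a given round.** Fix $[i:j]\subset J$, of length $m$. Define
$$\bar E=\max_{s\in[i:j]}E_s,\qquad\bar{\mathcal B}=\max_{s\in[i:j]}\mathcal B(y_i,y_s).$$
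By (5) and Cauchy–Schwarz over the links,
$$\|o_s-o_i\|^2\le\frac{2(P_i+P_s)}K\,\mathcal B(y_i,y_s)\le\frac{4\bar E\bar{\mathcal B}}K .$$

For $e\in[i:j]$, sum (3) over $[i:e]$ with $v=y_i$, and apply (2) to $(o_s,o_i)$. Put $\theta=c_0\nu/\sqrt K=1/(36\iota)$. Using (4) and $(9+9c_0H)/K\le\theta$, we get
$$\sum_{s=i}^e(E_s-E_i)+\mathcal B(y_i,y_{e+1})\le R:=2\theta\sqrt{m\bar E\bar{\mathcal B}}+\theta m\bar E+c_0m\bar\Delta .$$
Energies are nonnegative, so this implies $\bar{\mathcal B}\le m\bar E+R$. The inequality $2\sqrt{xy}\le x+y$ then gives $R\le3\theta m\bar E+\theta R+c_0m\bar\Delta$. Hence
$$\frac1m\sum_{s=i}^jE_s\le E_i+\varrho,\qquad\varrho:=\frac{\bar E}{6\iota}+2c_0\bar\Delta. \tag{8}$$
The same $\varrho$ works for every subinterval of $[i:j]$.

**Step 3: From averages to single rounds.** Fix $e\in[i:j]$, and let $S_k$ be the average energy over $[e-k:e]$. For $1\le k\le e-i$, inequality (8) gives $E_{e-k}\ge S_k-\varrho$. Thus
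$$kS_{k-1}=(k+1)S_k-E_{e-k}\le kS_k+\varrho .$$
Summing over $k$ and applying (8) once more,
$$E_e=S_0\le E_i+(2+\ln T)\varrho\le E_i+\bar E/2+6c_0\iota\bar\Delta .$$
Maximizing over $e$ gives $\bar E\le2E_i+12c_0\iota\bar\Delta$, which is Part 1.

**Step 4: The rate.** Let $u$ be the selected minimizer of $F_a$. By Definition 1, $\mathrm{gap}(u)\le\bar\Delta+n^{-1/2}$. Apply (7) and (2) to $(o_s,u)$ on $J$. The movement term in (2) is at most $\frac14\sum_sP_s$. Therefore the average energy over $J$ is $O(\iota^2\sqrt{H/n}+\bar\Delta)$. Apply Part 1 from a round of least energy. ∎

## C Details on pointwise instance optimality

Fix $J=[a:t]$ and $F$. Set $\lambda=C_1\iota^2\sqrt{H/n}$ and $\omega=\omega_F(\lambda)$. Here $C_1$ is a sufficiently large absolute constant, used only in the analysis.

If $\lambda>2$, then (1) gives $\mathrm{gap}(x)\le\omega$ for every $x$, and the pointwise bound is immediate. We therefore assume $\lambda\le2$, which means $n\ge C_1^2\iota^4H/4$.

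### C.1 Analysis of the pipeline

Let $c_1=8c_0$, $\beta_0=2(\omega+c_1\bar\Delta)$, and $\beta=\beta_0+Qc_0\bar\Delta$.

**Lemma C.1.** *For every $s\in J$ with $s\ge a+n/2$,*
$$\mathrm{gap}(q_s)\le\beta,\qquad H\|q_s-q_{s-1}\|\le Q\beta.$$

*Proof.* **Step 1: One block.** Consider a block of stage $(m,r)$ contained in $J$. By (2), its test average differs from $F(c)-F(c')$ by at most $c_0(\nu\|c-c'\|/\sqrt m+\bar\Delta)$. The acceptance threshold is $2c_0\nu\|c-c'\|/\sqrt m$. Hence, whichever result is chosen,
$$\mathrm{gap}(c^+)+c_0\nu\|c^+-c\|/\sqrt m\le\mathrm{gap}(c)+c_0\bar\Delta, \tag{9}$$
$$\mathrm{gap}(c^+)\le\mathrm{gap}(c')+3c_0\nu r/\sqrt m+c_0\bar\Delta .$$

Suppose also that $\|c-x^*\|\le r$. Let $u$ be the selected minimizer of $F_i$ over the descent domain, where $i$ is the block's first round. Then $\mathrm{gap}(u)\le\bar\Delta+2r/\sqrt m$.

Gradient descent has regret at most $r\sqrt{Hm}$ against $u$, and movement at most $r\sqrt{m/H}$. By (2) and Jensen's inequality, $F(c')-F(u)\le4c_0\nu r/\sqrt m+c_0\bar\Delta$. Combining these bounds,
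$$\|c-x^*\|\le r\quad\Longrightarrow\quad\mathrm{gap}(c^+)\le c_1\big(\nu r/\sqrt m+\bar\Delta\big). \tag{10}$$

**Step 2: Choosing a scale.** Let $m_*$ be the largest power of two with $48\iota m_*\le n$. For large $C_1$, we have $m_*\ge H$ and $\lambda\ge4c_1\nu/\sqrt{m_*}$.

A stage's output at round $s$, and its increment from round $s-1$, are determined by two blocks inside $[s-6m:s-1]$. A property of its input that holds from some round onward can therefore be used for its output from $6m$ rounds later. Over all stages with $m\le m_*$, these delays total at most $12(\iota+1)m_*\le n/2$. The assertions below start from round $a$ and hold after the corresponding delays.

**Step 3: Shrinking the error.** The input to stage $(m_*,1)$ is within distance $1$ of $x^*$. If the input to stage $(m_*,r)$ is within distance $r$, then (10) and (1) give
$$\mathrm{gap}(c^+)\le\frac{\lambda r}4+c_1\bar\Delta,\qquad\|c^+-x^*\|\le\frac r4+\frac{\beta_0}{2\lambda}.$$
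Interpolation preserves both bounds. As long as $\lambda r>2\beta_0$, the next input is within distance $r/2$.

Since $\lambda2^{-\iota}\le2/T\le2\beta_0$, we reach a stage with $\lambda r\le2\beta_0$. Its results have gap at most $\beta_0$. By (1), any two of them are within distance $3\beta_0/\lambda$. Its output therefore moves by at most $3\beta_0/(2m_*\lambda)\le\beta_0/H$ per round.

**Step 4: Later stages.** By (9), each later stage increases the bound on the gap by $c_0\bar\Delta$. All gaps thus stay at most $\beta$. Inequality (9) also gives $\|c^+-c\|\le\beta\sqrt m/\nu$.

If the input moves by at most $v$ per round, consecutive results differ by at most $2mv+2\beta\sqrt m/\nu$. Since $m\ge H$, the output moves by at most $v+\beta/H$ per round. Summing over the stages finishes the proof. ∎

### C.2 Analysis of the gate

This subsection holds for every loss sequence. The last stage has $m\ge H$, so $\|q_t-q_{t-1}\|\le1/(2H)$. Together with (4), this gives $\sigma_t\le5$. By convention, no test is alive in round $T+1$.

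**Lemma C.2.** *For every interval $I=[a:b]$,*
$$\sum_{t\in I}\big[z_td_t-2H\sigma_t(z_{t+1}-z_t)_+\big]\ge-O\big(\sqrt{H\iota|I|}\big).$$

*Proof.* Define
$$h_t(\xi)=\min\Big\{1,\sum_{\text{alive at }t}p_t(i,\eta)e^{-\eta\xi}\Big\},\qquad\Psi_t(N)=\int_0^Nh_t(\xi)\,d\xi .$$
The function $h_t$ is nonincreasing, and $h_t(0)=z_t$.

**Step 1: One round.** We show that for $N\in(\sigma_t,\infty]$,
$$\Psi_{t+1}(N+d_t)-\Psi_t(N)\le z_td_t-2H\sigma_t(z_{t+1}-z_t)_++\frac{9H\sigma_t^2}{N-\sigma_t}+O(1/T). \tag{11}$$

Drop the index $t$. Let $\tilde h\le h$ be obtained from $h$ by multiplying each weight by $e^{-36H\eta^2\sigma^2}$. Tests born in round $t+1$ contribute $O(1/T)$ to $\Psi_{t+1}$ and to $2H\sigma z_{t+1}$. Apart from them, $h_{t+1}(\xi)\le\tilde h(\xi-d)$.

Put $\chi=h(-\sigma)-h(\sigma)$. Since $|d|\le\sigma$, we have, up to the contribution of the new tests,
$$(z_{t+1}-z_t)_+\le\chi,\qquad\Psi_{t+1}(N+d)\le\int_{-d}^N\tilde h\le\Psi_t(N)+zd+\sigma\chi-\int_\sigma^N(h-\tilde h).$$
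It therefore suffices to show that
$$3H\sigma\chi-\int_\sigma^N(h-\tilde h)\le\frac{9H\sigma^2}{N-\sigma}. \tag{12}$$

If $h(\sigma)=1$, then $\chi=0$ and (12) holds. Otherwise, the numbers $\hat p=pe^{-\eta\sigma}$ sum to less than $1$, and the cap is inactive on $[\sigma,\infty)$. Living tests have $\eta\sigma\le1/6$, so
$$3H\sigma\chi\le3H\sigma\sum\hat p\,(e^{2\eta\sigma}-1)\le9H\sigma^2\sum\eta\hat p .$$
They also have $36H\eta^2\sigma^2\le1$. Using $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\int_\sigma^N(h-\tilde h)=\sum\frac{\hat p}\eta\big(1-e^{-36H\eta^2\sigma^2}\big)\big(1-e^{-\eta(N-\sigma)}\big)\ge9H\sigma^2\sum_{\eta\ge1/(N-\sigma)}\eta\hat p .$$
Subtracting the last two displays proves (12).

**Step 2: An interval.** Let $\tau$ be the first round of $I$ with $\sum_{s=a}^\tau d_s<-c_0\nu\sqrt{|I|}$, or let $\tau=b$ if there is none. Set
$$N_t=c_0\nu\sqrt{|I|}+5+\sqrt{H|I|}+\sum_{s=a}^{t-1}d_s .$$
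For $t\le\tau$ we have $N_t-\sigma_t\ge\sqrt{H|I|}$. Also $\Psi_a(N_a)\le N_a$ and $\Psi_{\tau+1}(N_{\tau+1})\ge0$. Summing (11) proves the required bound on $[a:\tau]$.

Suppose $\tau<b$. Every test born by round $a$ is dead in round $\tau+1$. The partial sums of $d_s$ reach a new minimum at $\tau$, so every test born after $a$ has weight at most $T^{-5}$. Thus $\Psi_{\tau+1}(\infty)\le T\cdot T^{-5}2^{\iota+1}\le1$. Summing (11) with $N=\infty$ shows that the rest of $I$ contributes at least $-O(1)$. ∎

### C.3 Proof of Theorem 2

**Step 1: Regret.** By convexity and the definition of $d_t$,
$$f_t(x_t)\le f_t(o_t)+\tfrac12P_t-z_td_t-2Hz_t\|D_t-D_{t-1}\| .$$
The movement satisfies
$$\|x_t-x_{t-1}\|\le\|o_t-o_{t-1}\|+z_t\|D_t-D_{t-1}\|+|z_t-z_{t-1}|\,\|D_{t-1}\|.$$
Since $|x|=2x_+-x$, the last term is at most
$$2\sigma_{t-1}(z_t-z_{t-1})_++z_t\|D_t-D_{t-1}\|+z_{t-1}\|D_{t-1}\|-z_t\|D_t\| .$$
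Summing and using (4), we obtain
$$\mathrm{Reg}_I\le\max_u\sum_{t\in I}\big[f_t(o_t)-f_t(u)+\tfrac34P_t\big]-\sum_{t\in I}\big[z_td_t-2H\sigma_t(z_{t+1}-z_t)_+\big]+H.$$
Part 1 follows from (7) and Lemma C.2.

**Step 2: A dichotomy.** Let $\Gamma=800Q\beta=O(\iota^2\omega+\iota^4\bar\Delta)$. By convexity, $c\,\omega_F(\lambda)\le\omega_F(c\lambda)$ for $c\ge1$. It therefore suffices to prove $\mathrm{gap}(x_t)\le\Gamma$.

If $E_t\le\Gamma$, this follows from convexity and Lemma C.1. Assume instead that $E_t>\Gamma$. We will show that $z_t=1$, so that $x_t=q_t$.

Since $12c_0\iota\bar\Delta\le12\beta$, Part 1 of Theorem 1 gives
$$E_s\ge\Gamma/4,\qquad E_{s'}\le3E_s\qquad\text{for all }s\le s'\text{ in }J. \tag{13}$$

**Step 3: The estimator has an advantage.** Let $J'=\{s\in J:s\ge a+n/2\}$. On $J'$, Lemma C.1 and (4) give
$$H\big(\|o_s-o_{s-1}\|+\|q_s-q_{s-1}\|\big)\le18HE_s/K+Q\beta .$$
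Apply (2) to $(o_s,q_s)$ on an interval $I\subset J'$, and write $\rho_I=\max_{s\in I}\|D_s\|$. By (13),
$$\begin{aligned}\sum_{s\in I}d_s&\ge\sum_{s\in I}\Big[\frac{E_s}2-\beta-(2+c_0)\Big(\frac{18HE_s}K+Q\beta\Big)-c_0\bar\Delta\Big]-c_0\nu\rho_I\sqrt{|I|}\\&\ge\frac14\sum_{s\in I}E_s-c_0\nu\rho_I\sqrt{|I|}.\end{aligned} \tag{14}$$
Since $\rho_I\le1$, tests born in $J'$ satisfy the second survival condition through round $t$. Moreover, (1) and $\lambda\le2$ give, for $s\in J'$,
$$\|D_s\|\le\frac{\omega+E_s+\beta}\lambda\le\frac{2E_s}\lambda,\qquad\sigma_s\le\frac{2E_s}{\lambda}+E_s\le\frac{4E_s}\lambda. \tag{15}$$

**Step 4: Finding the right birth time.** Let $m=\lfloor n/(16\iota)\rfloor\ge n/(32\iota)$. Choose $\iota+4$ rounds in $J'$ spaced $m$ apart. Energies lie in $[1/T,5]$, so they cannot halve at all $\iota+3$ steps. Hence there is $i$ with $[i:i+m]\subset J'$ and $E_{i+m}\ge E_i/2$.

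By (13), $E_s\ge E_i/6$ on $[i:i+m]$, and $E_s\le3E_i$ on $[i:t]$. For large $C_1$, (14) and (15) give
$$\sum_{s=i}^{t-1}d_s\ge\frac{mE_i}{24}-\frac{6c_0\nu E_i\sqrt n}\lambda\ge\frac{mE_i}{48}.$$

**Step 5: The gate switches.** Let $\eta$ be the largest power of two not exceeding $\lambda/(72E_i\sqrt{Hn})$. That number lies in $[1/T,T]$, so $(i,\eta)$ is a test.

By (15), $36H\eta^2\sigma_s^2\le1/n$ on $[i:t]$. The test is therefore alive in round $t$, and
$$\ln p_t(i,\eta)\ge\frac{m\lambda}{48\cdot144\sqrt{Hn}}-1-5\ln T\ge\frac{C_1\iota}{32\cdot48\cdot144}-6\iota\ge0$$
for large $C_1$. Hence $z_t=1$. ∎

### C.4 Proof of Theorem 3

**Part 1.** Let $x,y$ attain the maximum in (1). The claim is trivial if $x=y$, so put $e=(x-y)/\|x-y\|$ and $F^\pm=F\pm\lambda\langle e,\cdot\rangle$.

Take $f_s=F+\frac12\xi_s\langle e,\cdot\rangle$. The signs $\xi_s$ have mean $\pm2\lambda$, are constant on blocks of $H$ rounds, and are independent across blocks. Then $F_s=F^\pm$, up to an additive constant. At any point $w$, the two errors sum to at least
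$$2F(w)-F^+(y)-F^-(x)\ge\omega_F(\lambda).$$

By round $n$ the algorithm has seen at most $2n/H$ independent signs. Each contributes relative entropy at most $3(2\lambda)^2$, for a total of at most $3/8$. By Pinsker's inequality, the two laws have total variation distance at most $1/2$. The two probabilities of error at least $\omega_F(\lambda)/2$ therefore sum to at least $1/2$.

For the comparison after Theorem 3, note that $F^\pm(w)-\min F^\pm\ge\mathrm{gap}(w)-\lambda\|w-x^*\|$. With the triangle inequality, this gives $\omega_{F^\pm}(\lambda')\le2\omega_F(\lambda'+\lambda)$.

**Part 2.** Let the $b_t$ be independent Bernoulli variables with mean $1/4$. For $t>n$,
$$\mathbb E[f_t(x_t)-f_t(0)]=\tfrac12\mathbb Ex_t\ge4^{-n-1}.$$
Sum over $t$. ∎

## D Details on adversarial tracking control

**Proof of Theorem 4.** Write $x_t(u)=X_tu+x_t(0)$, where $X_1=0$ and $X_{t+1}=A_tX_t+B_t$. Then $\|X_t\|\le\kappa/\gamma$, so $f_t$ is convex and $1$-Lipschitz. Any two $\mathcal U$-valued input sequences produce states within distance $\kappa/\gamma$.

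The mismatch $e_t=x_t-x_t(u_t)$ satisfies $e_{t+1}=A_te_t+X_{t+1}(u_t-u_{t+1})$. Hence
$$L^*\sum_{t=a}^b\|e_t\|\le\frac1{2\gamma}\Big(1+\sum_{t=a}^{b-1}\|u_{t+1}-u_t\|\Big).$$
A comparator equal to $u$ on $I$ has state within $(\kappa/\gamma)(1-\gamma)^{t-a}$ of $x_t(u)$. Its total loss on $I$ is therefore within $1/(2\gamma)$ of $\sum_{t\in I}f_t(u)$. Since $H\ge1/\gamma$, the control regret is at most $\mathrm{Reg}_I+H$. This proves Part 1.

For Part 2, apply Theorem 2 to the windows $[a:s]$ with $s\in[t-H:t]$. Each has length at least $n/2$ and drift at most $\Delta_J(F)$. Thus $\mathrm{gap}(u_s)\le\mathcal E$, and (1) gives $\|u_s-u^*\|\le2\mathcal E/\lambda$.

Now unroll the system. The last $H$ inputs contribute at most $(\kappa/\gamma)\,2\mathcal E/\lambda$ to $\|x_t-x_t(u^*)\|$. Earlier inputs contribute at most $(\kappa/\gamma)(1-\gamma)^H\le\kappa/(\gamma T)$. ∎

**The i.i.d. case.** The expected steady-state cost is
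$$F(u)=\mathbb E\,l^*\Big((\mathrm{Id}-A)^{-1}Bu+\sum_{j\ge0}A^jw^{(j)},\ u\Big),$$
where $l^*$ and the disturbances $w^{(j)}$ are independent copies, and $l^*(0,0)=0$ without loss of generality.

For $s\in J$, couple the loss and the last $H-1$ disturbances with the actual ones. These are independent of $\mathcal F_{s-H}$. All states have norm at most $\kappa(1+2W)/(2\gamma)$, so the coupled states differ by at most $\kappa/(\gamma T)$. Up to an additive constant, $\|F_s-F\|_\infty\le1/(2T)$, and hence $\Delta_J(F)\le1/T$.

**Proof of Corollary 5.** Regard the realized losses as a deterministic sequence, so that $F_s=f_s$ and Theorem 4 holds surely. Write $x^*_t=B_Iu^*$ and take $F(u)=L^*\|B_I(u-u^*)\|$. Then $\omega_F(\lambda)=0$ for $\lambda\le L^*\mu$.

Let $J$ be the window ending at $t$ with length $n=\lceil H(2C\iota^4/(L^*\mu))^2\rceil$. Its parameter $\lambda$ lies in $[L^*\mu/2,L^*\mu]$. Assume $t\ge a+H+n$.

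For $s\in I$ we have $x_{s+1}(u)-B_Iu=A_s(x_s(u)-B_Iu)+w_s$. Therefore, for $s\in J$ and $u\in\mathcal U$,
$$\|x_s(u)-B_Iu\|\le\zeta:=\frac{W_I}\gamma+\frac\kappa{\gamma T}.$$
It follows that $\Delta_J(F)\le2L^*(\zeta+vn)$. Theorem 4 gives $\|x_t-x_t(u^*)\|=\tilde O(W_I+v+1/T)$, and $\|x_t(u^*)-x^*_t\|\le\zeta$ completes the proof. ∎
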